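\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Risk}{\mathsf{R}}
\newcommand{\Var}{\mathsf{V}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

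\title{Must Transformers Compute the Representation to Learn In-Context?\\ A Converse for Long Prompts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers trained on regression tasks that share a nonlinear representation have been observed to compute that representation and to copy it onto the label tokens. Existing constructions show that \emph{some} weights behave this way. This paper proves a converse that holds for \emph{all} weights in a broad class, once the prompt is long. We consider $L$-layer softmax decoders with arbitrary Lipschitz token-wise maps, whose width, number of heads, norms and exponentiated content logits are at most $\Lambda$, on prompts of at least $\Lambda^{CL}$ examples. Suppose that the model predicts accurately and that its attention between different examples is diffuse. Then a shallow probe, which may depend on the task and the position, recovers the representation times the label noise from the two tokens of an example. Its average $R^2$ is at least the statistical efficiency of the model, up to a small error. The bound on the size of the probe involves neither the prompt length nor the complexity of the representation. For smooth token-wise maps, a context-averaged version holds under arbitrary positional attention. The inequality is sharp, and linear probes can fail completely on an asymptotically Bayes-optimal model. For mixtures of several representations we find a dichotomy in the noise level. At low noise, an optimal model can discard the wrong representations early. When the noise is large relative to $\Lambda^{CL}$, every near-optimal diffuse model must compute all of them at most examples.
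\end{abstract}

\section{Introduction}

Mechanistic accounts of in-context learning (ICL) usually have two halves. A construction shows that a transformer can run some algorithm, and an experiment finds traces of that algorithm in a trained model \citep{akyurek,oswald,bai}. \citet{guo} carry this out for tasks in which the label is a task-specific linear function of a fixed representation $\Phi^\star(x)$. Their construction computes $\Phi^\star(x_i)$, copies it to the token holding $y_i$, and runs ridge regression, and their probes detect these steps after training. For mixtures of several representations, they conjecture that the mechanism changes with the noise. At low noise the wrong candidates are dropped along the way, while at high noise all are kept until the end.

Neither half says whether the mechanism is \emph{forced}. It might be a property of one training recipe, or of every model that solves the task well. Information alone cannot decide this, because a token that stores $x_i$ already determines $\Phi^\star(x_i)$. The question is whether a \emph{simple} function of the activations recovers the representation, however complicated $\Phi^\star$ is. There is reason for doubt. One of $N$ examples moves the prediction by about $1/N$, and a deep network might produce so small an effect through computations spread over many tokens and layers, leaving no visible trace in any of them.

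This paper shows that such hiding is impossible for long prompts. All our necessity results concern $L$-layer softmax decoders of size $\Lambda$ (Definition~\ref{def:size}) on $N\ge\Lambda^{CL}$ examples. The token-wise maps may have any number of parameters, and we assume nothing about training. The main results are the following.
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
\item \textbf{Probing accuracy is at least efficiency} (Theorem~\ref{thm:main}). Consider an accurate model whose attention across examples is diffuse, and whose prediction variance is $1/\eff$ times the optimal one. A one-hidden-layer probe, chosen per task and position, explains on average a fraction $\eff-O(\eps)$ of the variance of the whitened representation times the label noise. Here $\eps\to0$ as $N$ grows. The representation can also be read from how the label token responds to the label, so copying is necessary too.
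\item \textbf{Arbitrary positional attention} (Theorem~\ref{thm:general}). For smooth token-wise maps the diffuseness assumption can be dropped. The probe then depends on the other examples, and the guarantee is for its average over them.
\item \textbf{Linearity is not forced} (Proposition~\ref{prop:linear}). For certain representations, there are asymptotically Bayes-optimal transformers on which linear probes have $R^2=0$. The inequality between probing accuracy and efficiency is attained.
\item \textbf{Noise decides whether candidates can be discarded} (Theorem~\ref{thm:mixture}, Proposition~\ref{prop:mixture}). For diffuse models of fixed depth on a mixture of Lipschitz, linearly independent representations, size polynomial in the noise-to-signal ratio is necessary for an optimal model to skip the wrong candidates. Up to logarithms it is also sufficient. This establishes a form of the conjecture of \citet{guo}.
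\end{itemize}

\section{Related work}

\paragraph{In-context learning}
Following \citet{garg}, many papers construct transformers that implement regression algorithms \citep{akyurek,oswald}, algorithm selection \citep{bai}, or regression on a representation \citep{guo}. \citet{kim} analyze training when an MLP is followed by one linear attention layer, so that the division into a feature module and a regression module is built into the architecture. \citet{raj} study how depth enables adaptive inference. Lower bounds such as that of \citet{sanford} show that certain small architectures fail. Our results instead describe the activations of the models that succeed.

\paragraph{When must a model contain a representation?}
Identifiability theory determines the layer that feeds a softmax output up to a linear map \citep{roeder}, and \citet{saurez} relate linear decodability to architectural constraints. \citet{oko} show that near-minimizers of a contrastive loss are approximately sufficient statistics. We study intermediate states of context tokens, which reach the output only through further nonlinear layers, and we bound the complexity of the decoder. In the opposite direction, \citet{wen} show that optimal models for Dyck languages can have very different attention patterns. \citet{zhong} and \citet{liu} show that frozen random layers can run algorithms after a suitable embedding. These results suggest that little about the weights is forced, which is why we make claims about activations.

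\paragraph{Tools}
The link between efficiency and the score is classical. We use the projection of \citet{hajek} and the integration by parts behind the van Trees inequality \citep{gill}. For an estimator that depends on finitely many sample averages of fixed features, the inequality in Theorem~\ref{thm:main} is essentially the efficiency bound of the generalized method of moments \citep{hansen,chamberlain}. \citet{hahn} and \citet{nagler} bound the \emph{magnitude} of one token's influence under soft attention. Our main new step, Lemma~\ref{lem:key}, determines the \emph{form} of this influence at any depth. Its proof uses the rollout weights of \citet{abnar} to control the remainder of the linearization used in attribution patching \citep{syed}.

\section{Preliminaries}

Vector norms are Euclidean, and $C$ denotes an absolute constant.

\paragraph{In-context learning with a representation}
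Fix $\Phi^\star:\R^d\to\R^D$ and an input law $\mathsf{P}_x$ for which $\Sigma=\E[\Phi^\star(x)\Phi^\star(x)^\top]$ is finite and invertible. As in \citet{guo}, a task is a vector $w\sim\normal(0,\tau^2I_D)$, and
\begin{equation}\label{eq:model}
y_i=\ip{w}{\Phi^\star(x_i)}+z_i,\qquad x_i\overset{\rm iid}{\sim}\mathsf{P}_x,\quad z_i\overset{\rm iid}{\sim}\normal(0,1).
\end{equation}
Labels and predictions are measured in units of the noise, so $1/\tau$ is the noise-to-signal ratio. Write $Z_i=(x_i,y_i)$ and $\cD_i=(Z_1,\dots,Z_i)$. The whitened representation and the \emph{score} of example $i$ are
\[
\phi(x)=\Sigma^{-1/2}\Phi^\star(x),\qquad S_i=z_i\,\phi(x_i),\qquad\text{so that}\quad\E\norm{S_i}^2=D.
\]
A predictor $f=f(\cD_N,x_{N+1})$ has estimation risk and variance
\[
\Risk=\E\big(f-\ip{w}{\Phi^\star(x_{N+1})}\big)^2,\qquad \Var=\E\,{\rm Var}(f\mid w,x_{N+1})\le\Risk.
\]
We call $f$ \emph{$\eps$-accurate} if $\Risk\le\eps^2D^2\tau^2/\tr(\Sigma^{-1})$. For isotropic $\Sigma$, this says that $\Risk$ is at most $\eps^2$ times the risk of predicting zero. The \emph{efficiency} of $f$ is
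\[
\eff=\min\{1,\ D/(N\Var)\}.
\]
For a fixed problem with bounded $\Phi^\star$, the Bayes value of $\Risk$ is $(1+o(1))D/N$. Hence a predictor within a factor $1+\delta$ of the Bayes risk is $o(1)$-accurate and has $\eff\ge1/(1+\delta)-o(1)$.

\paragraph{Transformers}
We use the interleaved format $x_1,y_1,\dots,x_N,y_N,x_{N+1}$ with $T=2N+1$ tokens. Tokens $2i-1$ and $2i$ belong to example $i$, and the query counts as example $N+1$. The state $h^0_t\in\R^m$ is any measurable function of $t$ and the content of token $t$. Layer $\ell\in[L]$ has $H$ heads. Writing $h_t=h_t^{\ell-1}$, it computes
\begin{equation}\label{eq:layer}
o^{a}_t=\frac{\sum_{s\le t}p^{\ell,a}_{ts}\exp(h_t^\top W^{\ell,a}h_s)\,h_s}{\sum_{s\le t}p^{\ell,a}_{ts}\exp(h_t^\top W^{\ell,a}h_s)}\quad(a\in[H]),\qquad
h^\ell_t=F^\ell_t(h_t,o_t^1,\dots,o_t^H).
\end{equation}
The prediction $f$ is the first coordinate of $h^L_T$. The \emph{positional pattern} $(p^{\ell,a}_{ts})_{s\le t}$ is a fixed probability vector. It represents an additive positional bias in the logits, which may be arbitrarily sharp. The map $F^\ell_t$ absorbs the value matrices, the residual connection and the MLP. Layer normalization is covered by storing both the residual vector and its normalization in the state.

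\begin{definition}\label{def:size}
A transformer has \emph{size} $\Lambda\ge\max\{2,D\}$ if $m,H\le\Lambda$ and there are compact convex sets $\cK^0,\dots,\cK^L$ in the ball of radius $\Lambda$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=0pt]
\item $h_t^0\in\cK^0$ always, and each $F_t^\ell:(\cK^{\ell-1})^{H+1}\to\cK^\ell$ is $\Lambda$-Lipschitz;
\item $\norm{W^{\ell,a}}_{\rm op}\le\Lambda$, and $|h^\top W^{\ell,a}h'|\le\log\Lambda$ for all $h,h'\in\cK^{\ell-1}$.
\end{enumerate}
It is \emph{diffuse} if $p^{\ell,a}_{ts}\le\Lambda/t$ whenever $s$ and $t$ belong to different examples. It is \emph{$\beta$-smooth} if each $F^\ell_t$ is the restriction of a $C^1$ map whose derivative, on the domain in (i), has norm at most $\Lambda$ and is $\beta$-Lipschitz.
\end{definition}

Size does not limit the depth or the number of neurons inside $F^\ell_t$. Diffuseness does not limit attention within an example, so a label token may copy its input token exactly.

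\paragraph{Probes}
A \emph{unit} reads one state $h=h^\ell_t$ with $\ell\le L-1$ and returns
\[
e^{\ip{b}{h}}(Ah+c),\qquad\text{where }\norm{b}\le\Lambda^2\text{ and }|\ip{b}{\cdot}|\le\log\Lambda\text{ on }\cK^\ell.
\]
A \emph{probe} is a sum of units. Its \emph{norm} is the sum of $\norm{A}_{\rm F}+\norm{c}$ over its units. It has \emph{complexity} at most $M$ if its norm and its number of units are both at most $M$. Linear probes \citep{alain} are the case where every gate $b$ is zero.

A successful probe is informative only if it could not have computed the target itself \citep{hewitt}. Truncating the exponential series shows that a probe of complexity $M$ is uniformly $\delta$-close to a polynomial of degree $O(\log(\Lambda M/\delta))$ in the states. In contrast, $\Phi^\star$ may be orthogonal to all polynomials in $x$ of degree below $d$.

\section{Necessity of computing the representation}

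\subsection{Learning with a single representation}\label{sec:single}

Our main result turns a guarantee on the output of a transformer into a guarantee on its activations. The proof is in Appendix~\ref{app:single}.

\begin{theorem}[Probing accuracy is at least efficiency]\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $\eps\in(0,1)$, $M=(\Lambda^L/\eps)^C$ and $N\ge M$. Consider any diffuse $L$-layer transformer of size $\Lambda$ that is $\eps$-accurate for model~\eqref{eq:model}. For each $i\in[N]$ and each task $w$, there is a probe $P_{i,w}$ of complexity at most $M$, reading only the two tokens of example $i$, with these properties.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The probes recover the score:
\[
\frac1{ND}\sum_{i=1}^N\E\norm{P_{i,w}-z_i\phi(x_i)}^2\le1-\eff+8\eps.
\]
\item The representation reaches the label token. If $P^y_{i,w}$ is the sum of the units that read token $2i$, then
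\[
\frac1{ND}\sum_{i=1}^N\E\,\big\|\E[z_iP^y_{i,w}\mid w,\cD_{i-1},x_i]-\phi(x_i)\big\|^2\le1-\eff+8\eps.
\]
\item If $W^{\ell,a}=0$ for every head that attends across examples, the probes are linear.
\end{enumerate}
\end{theorem}

The left side of (a) is one minus the average $R^2$. A model within $1\%$ of the Bayes risk therefore admits probes with $R^2\ge0.99-8\eps-o(1)$. For a fixed task, the correct prediction involves only the scalar $\ip{w}{\Phi^\star(x)}$, yet the probe recovers all $D$ coordinates of the score. If $\norm{\Phi^\star}\equiv1$, as in the experiments of \citet{guo}, normalizing $\Sigma^{1/2}S_i$ gives $\pm\Phi^\star(x_i)$. Part (b) recovers the representation itself by varying the label.

Some relation between $N$ and $\Lambda$ is needed. If $\Lambda$ may be polynomial in $N$, one layer can move the whole prompt into the query token and solve the problem there. The context tokens then hold nothing but raw data.

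Diffuseness excludes heads that attend sharply to a neighboring example. The next result allows every positional pattern.

\begin{theorem}[Arbitrary positional attention]\label{thm:general}
Let $\eps,M,N$ be as in Theorem~\ref{thm:main}. Consider any $\Lambda$-smooth $L$-layer transformer of size $\Lambda$ that is $\eps$-accurate. For each $i\in[N]$ there is a probe $P_i$ of complexity at most $M$ that reads only context tokens, and whose units are chosen as a function of $w$ and $(Z_j)_{j\ne i}$, such that
\[
\frac1{ND}\sum_{i=1}^N\E\,\big\|\E[P_i\mid w,Z_i]-z_i\phi(x_i)\big\|^2\le1-\eff+8\eps.
\]
\end{theorem}

The choice of $P_i$ never uses example $i$, and $P_i$ reads at most $M$ states however long the prompt is.

\paragraph{Proof techniques}
The statistical half of the proof shows that the average influence of an example on an efficient predictor is close to $S_i/N$ (Lemma~\ref{lem:score}). The architectural half is deterministic (Lemma~\ref{lem:key}). We replace one example and write the change in the prediction exactly as a sum of linearization remainders, one for each state. At strongly affected states, the remainder is a linear function of the activations, whatever the MLP computed there. These states carry total gradient $O(1/N)$, with constants depending on $\Lambda$, $L$ and $\eps$. At weakly affected states the MLP acts linearly, and the only nonlinearity left is the exponential in the attention weight. Thus $N$ times the influence is a probe of bounded norm. For ReLU and other nonsmooth maps, we first smooth at scale $N^{-3/4}$. This is above the effect $1/N$ of one example and below the sampling error $N^{-1/2}$.

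\subsection{Limits of linear probing}\label{sec:linear}

Neither the gates nor the term $1-\eff$ can be removed from Theorem~\ref{thm:main}. The proof is in Appendix~\ref{app:linear}.

\begin{proposition}[Sharpness]\label{prop:linear}
Let $\mathsf{P}_x=\normal(0,I_d)$ and $\tau=1$. Fix an even $\Phi^\star$ with $\norm{\Phi^\star}\le1$ such that $\Phi^\star(x)$ and $-\Phi^\star(x)$ have the same law. As $N\to\infty$, there are diffuse two-layer transformers of size $\polylog N$ of each of the following kinds.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The risk is $(1+o(1))D/N$. Every coordinate of every state of example $i$ is uncorrelated with $S_i$ given any $w$, and is uncorrelated with $\Phi^\star(x_i)$ when $w$ is drawn from the prior.
\item For a given $\gamma\in(0,1)$, the risk is $(1+o(1))D/(\gamma N)$, and all states of the examples $\lceil\gamma N\rceil<i\le N$ are zero.
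\end{enumerate}
\end{proposition}

An example is $\Phi^\star(x)={\rm sgn}(x_1)\,x_{2:D+1}/\norm{x_{2:D+1}}$. In (a), the regression statistics are formed only inside attention, as products of attention weights and values. So optimality does not in general imply the \emph{linear} decodability that \citet{guo} observe.

\subsection{Mixtures of representations}\label{sec:mixture}

Now let $\Phi_1^\star,\dots,\Phi_K^\star$ be representations with $\norm{\Phi^\star_k}\le1$ and whitened versions $\phi_k$. A prompt is generated by drawing $j\in[K]$ uniformly and using $\Phi_j^\star$ in~\eqref{eq:model}. Theorem~\ref{thm:main} applies to each component, so an efficient model exposes the true representation. At high noise it must expose the wrong ones too. Proofs for this subsection are in Appendix~\ref{app:mixture}.

\begin{theorem}[High noise forces every candidate to be computed]\label{thm:mixture}
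Let $\eps,M,N$ be as in Theorem~\ref{thm:main}, and suppose $1/\tau\ge M^{C'}$ for a large enough absolute constant $C'$. Consider any diffuse $L$-layer transformer of size $\Lambda$. Suppose that on component $k$ it is $\eps$-accurate with efficiency $\eff_k$, and that $\norm{\phi_k}\le\Lambda$ everywhere. Then there are probes $P_{i,k}$ of complexity at most $M$, reading only example $i$ and \emph{not depending on the task}, such that for \emph{every} component $j$,
\[
\frac1{ND}\sum_{i=1}^N\E\big[\norm{P_{i,k}-z_i\phi_k(x_i)}^2\bigm| j\,\big]\le1-\eff_k+9\eps.
\]
\end{theorem}

This holds even though the prompt may be long enough to identify $j$. The evidence about $j$ is too faint in the activations to switch a computation off. The next result shows that the hypotheses can be met, and that a condition on the noise is needed.

\begin{proposition}[Two optimal selection mechanisms]\label{prop:mixture}
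Fix Lipschitz representations whose concatenation $\bar\Phi=(\Phi^\star_1;\dots;\Phi^\star_K)$ has an invertible second moment matrix. Let $N\to\infty$ with $N^{-1/4}\le\tau\le1$. The asymptotically optimal mixture risk $(1+o(1))D/N$ is attained by each of the following.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item A diffuse two-layer transformer of size $\polylog N$.
\item A diffuse three-layer transformer of size $\tau^{-1}\polylog N$ that discards the wrong candidates. With probability $1-o(1)$, the states of every context example after the first $\lceil N/\log N\rceil$ contain only $x_i$, $y_i$, $y_i\Phi_j^\star(x_i)$, $\Phi_j^\star(x_i)\Phi_j^\star(x_i)^\top$ and zeros, where $j$ is the true component.
\end{enumerate}
\end{proposition}

For the representations in Proposition~\ref{prop:mixture}, consider diffuse transformers of fixed depth and size $N^{o(1)}$ with mixture risk $(1+o(1))D/N$. By~\eqref{eq:cr} below, no component can have asymptotically smaller risk, so every $\eff_k$ tends to one. If $1/\tau=N^{o(1)}$, such a model can skip the wrong candidates at almost all examples. If $1/\tau=N^\alpha$ with $0<\alpha\le1/4$, such models still exist, and each of them exposes all $K$ candidates at almost all examples.

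This is the dependence on noise conjectured by \citet[Appendix E]{guo}, at the level of which features are computed. We do not claim that $K$ regressions are run to completion at high noise, or that training must find the discarding solution at low noise.

\section{Conclusion}

For bounded transformers on long prompts, the first steps of the mechanism found by \citet{guo} follow from good performance. Under diffuse attention, an efficient model must compute the representation, bring it to the label token, and expose it to a shallow probe. Linear decodability is not forced.

The results have clear limits. The requirement $N\ge\Lambda^{CL}$ excludes the short prompts used in those experiments. The bound on content logits excludes hard content-based retrieval. Outside the high-noise regime, our probes may depend on the task. We also leave open the dynamical systems setting, and nonsmooth maps combined with arbitrary positional attention.

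\appendix

\section{Technical tools}

Throughout, $\Gamma$ denotes a factor $\Lambda^{CL}$, where the absolute constant $C$ may change between occurrences. In particular $D,L,(H+1)^L\le\Gamma$. We write $\norm{X}_{L^2}=(\E\norm{X}^2)^{1/2}$.

Let $X$ be a square-integrable vector-valued function of independent variables $Z_1,\dots,Z_N$, and let $X^{(i)}$ be its value after resampling $Z_i$. The inequalities of \citet{hajek} and \citet{efron} state that
\begin{equation}\label{eq:es}
\sum_i\E\norm{\E[X\mid Z_i]-\E X}^2\le\E\norm{X-\E X}^2\le\frac12\sum_i\E\norm{X-X^{(i)}}^2.
\end{equation}

A probe of norm $B$ is bounded by $\Lambda^2B$. It changes by at most $\Lambda^CB\delta$ if each state that it reads moves by at most $\delta$ within its set $\cK^\ell$. The next lemma is Maurey's sampling argument \citep[see][]{barron}.

\begin{lemma}[Sparsification]\label{lem:maurey}
Let $\bar P$ be the expectation, as a function of the states, of a random probe with expected norm $B$. For any law of the states and any $n\ge1$, there is a probe $P$ with $n$ units and norm at most $B$ such that $\norm{P-\bar P}_{L^2}\le\Lambda^2B/\sqrt n$. Its units are multiples of units of the random probe.
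\end{lemma}
\begin{proof}
Sample a unit with probability proportional to its norm, and rescale it to norm $B$. The result has mean $\bar P$ and is bounded by $\Lambda^2B$. The average of $n$ independent samples has expected squared error at most $\Lambda^4B^2/n$.
\end{proof}

Probes of bounded complexity have a compact parameter set, and mean squared errors are continuous in the parameters. Whenever we choose a probe for each task or context, we can therefore do so measurably.

\section{Proofs for Section~\ref{sec:single}}\label{app:single}

\subsection{The influence of an example on an efficient predictor}

For a bounded predictor $f$, define
\[
v=\Sigma^{1/2}w,\qquad \hat v=\E[f\,\phi(x_{N+1})\mid\cD_N],\qquad \psi_i=\E[\hat v\mid w,Z_i]-\E[\hat v\mid w].
\]

\begin{lemma}\label{lem:score}
If $f$ is $\eps$-accurate, then $\frac1N\sum_{i}\E\norm{S_i-\eff\cdot N\psi_i}^2\le D(1-\eff+2\eps)$.
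\end{lemma}
\begin{proof}
The coordinates of $\phi$ are orthonormal. Bessel's inequality and~\eqref{eq:es} give $\E\norm{\hat v-v}^2\le\Risk$ and $\sum_i\E\norm{\psi_i}^2\le\Var$.

Let $\pi$ be the joint density of $v$ and the labels, given the inputs. Then $\nabla_v\log\pi=\sum_iS_i-\tau^{-2}\Sigma^{-1}v$. Since $\hat v$ depends only on the data, integration by parts in $v$ gives $\E\ip{\hat v-v}{\nabla_v\log\pi}=D$. Also $\E\norm{\tau^{-2}\Sigma^{-1}v}^2=\tau^{-2}\tr(\Sigma^{-1})$. Each $S_i$ is a function of $(w,Z_i)$ with mean zero given $w$. Hence
\[
\sum_i\E\ip{\psi_i}{S_i}=\sum_i\E\ip{\hat v-v}{S_i}\ge D-\sqrt{\Risk\,\tau^{-2}\tr(\Sigma^{-1})}\ge(1-\eps)D.
\]
Expanding the square, the quantity in the lemma is at most $D-2\,\eff\,(1-\eps)D+\eff^2N\Var$. Finally, $\eff\cdot N\Var\le D$.
\end{proof}

Applying Cauchy--Schwarz to the last display also gives the lower bound
\begin{equation}\label{eq:cr}
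\Risk\ge\Var\ge(1-\eps)^2D/N.
\end{equation}

\subsection{Propagation through the layers}

Define the row-stochastic matrices $\Pi^\ell=(I+\sum_ap^{\ell,a})/(H+1)$. Let $\mathbf 1_i\in\R^T$ be the indicator of the tokens of example $i$. The forward and backward weights are
\[
\iota^\ell(i)=\Pi^\ell\cdots\Pi^1\mathbf 1_i,\qquad \mu^\ell=e_T^\top\Pi^L\cdots\Pi^{\ell+1},\qquad \nu_i=\iota^L_T(i).
\]
For all $\ell$, they satisfy
\begin{equation}\label{eq:flow}
\sum_{i=1}^{N+1}\iota^\ell_t(i)=1\quad\text{for all }t,\qquad \sum_t\mu^\ell_t\,\iota^\ell_t(i)=\nu_i\quad\text{for all }i.
\end{equation}

We rewrite layer~\eqref{eq:layer} as
\begin{equation}\label{eq:G}
h_t^\ell=G_t(h_t,u^1_t,\dots,u^H_t),\qquad u_t^a=\sum_sp^{\ell,a}_{ts}\kappa^a(h_t,h_s),\qquad\kappa^a(h,h')=e^{h^\top W^{\ell,a}h'}\,(h';1).
\end{equation}
Here $G_t$ divides each $u_t^a$ by its last coordinate and then applies $F_t^\ell$. Each $u^a_t$ lies in the convex set $\{\lambda\,(h;1):h\in\cK^{\ell-1},\ \Lambda^{-1}\le\lambda\le\Lambda\}$. On these domains, $\kappa^a$ and the division map have first and second derivatives bounded by $\Lambda^C$. So $G_t$ is $\Lambda^C$-Lipschitz. If the transformer is $\beta$-smooth with $\beta\ge1$, the derivative of $G_t$ is bounded by $\Lambda^C$ and is $\Lambda^C\beta$-Lipschitz.

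For two runs with state differences $\Delta_t^\ell$, it follows that $\norm{\Delta^\ell_t}\le\Lambda^C\sum_s\Pi^\ell_{ts}\norm{\Delta_s^{\ell-1}}$. Therefore, if two prompts differ only on a set $\mathcal J$ of examples,
\begin{equation}\label{eq:lip}
\norm{\Delta_t^\ell}\le\Gamma\sum_{j\in \mathcal J}\iota^\ell_t(j).
\end{equation}

\begin{lemma}[Weights under diffuse attention]\label{lem:diffuse}
In a diffuse transformer, if token $t$ does not belong to example $j\le N$, then $\iota_t^\ell(j)\le\Lambda L/j$ and $\iota^\ell_t(j)\le\Gamma/\sqrt t$.
\end{lemma}
\begin{proof}
The weight vanishes at $\ell=0$, and by causality it vanishes unless $t>2j$. In the sum $\iota^\ell_t(j)=\sum_s\Pi^\ell_{ts}\iota^{\ell-1}_s(j)$, the tokens of example $j$ contribute at most $2\Lambda/t\le\Lambda/j$. The other tokens contribute at most their largest weight. This proves the first bound by induction on $\ell$.

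For the second, suppose $\iota_s^{\ell-1}(j)\le c/\sqrt s$ outside example $j$. The tokens in the example of $t$ contribute at most $\sqrt2c/\sqrt t$. The remaining tokens outside example $j$ contribute at most $(\Lambda/t)\sum_{s\le t}c/\sqrt s\le2\Lambda c/\sqrt t$. So the bound holds at layer $\ell$ with constant $2\Lambda+(\sqrt2+2\Lambda)c$.
\end{proof}

\subsection{The influence of an example is a probe}

\begin{lemma}[Main lemma]\label{lem:key}
Consider a $\beta$-smooth transformer of size $\Lambda$, with $\beta\ge1$. Fix a reference prompt with states $h$ and output $f$, an index $i\le N$, and a threshold $\theta\in(\nu_i,1]$. Call $(\ell,t)$ \emph{near} if $\iota^\ell_t(i)\ge\theta$, and \emph{far} otherwise. Let
\[
\omega=\sum_{(\ell,t)\ {\rm near}}\mu_t^\ell,\qquad\text{so that }\omega\le(L+1)\nu_i/\theta\text{ by~\eqref{eq:flow}}.
\]
There is a scalar probe $P$ of norm at most $\Gamma\omega$ with the following property. For every prompt that differs from the reference only in example $i$, with states $h'$ and output $f'$,
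\[
\big|f'-f-\big(P(h')-P(h)\big)\big|\le\Gamma\beta\theta\nu_i.
\]
Each nonzero gate of $P$ equals $(W^{\ell,a})^\top h^{\ell-1}_t$, where $(\ell,t)$ is far and $p^{\ell,a}_{ts}>0$ for some near $(\ell-1,s)$.
\end{lemma}

\begin{proof}
Write $\iota_t^\ell=\iota_t^\ell(i)$ and $\Delta=h'-h$. All derivatives below are taken at the reference run, so they do not depend on the new example. Let $J^\ell$ be the Jacobian of layer $\ell$, and let $g^\ell_t$ be the gradient of the output with respect to $h^\ell_t$. By~\eqref{eq:G}, $\norm{J^\ell_{ts}}_{\rm op}\le\Lambda^C\Pi^\ell_{ts}$, and hence $\norm{g_t^\ell}\le\Gamma\mu^\ell_t$.

Define the remainders $r^\ell=\Delta^\ell-J^\ell\Delta^{\ell-1}$. Since $g^{\ell-1}=(J^\ell)^\top g^\ell$, telescoping gives the exact identity
\begin{equation}\label{eq:telescope}
f'-f=\sum_{t\in\{2i-1,2i\}}\ip{g^0_t}{\Delta^0_t}+\sum_{\ell=1}^L\sum_t\ip{g_t^\ell}{r_t^\ell}.
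\end{equation}

\emph{Near states.} The first sum is the increment of a linear probe of norm at most $\Gamma\omega$, because both of its states are near. For a near pair $(\ell,t)$ with $\ell\ge1$, the term $\ip{g^\ell_t}{r^\ell_t}$ is exactly the increment of the linear function
\[
\tilde h\mapsto\ip{g_t^\ell}{\tilde h_t^\ell}-\sum_s\ip{g^\ell_t}{J_{ts}^\ell\tilde h_s^{\ell-1}},
\]
whose norm is at most $\Gamma\mu_t^\ell$. No state of layer $L$ is read, since $g^L_t=0$ for $t\ne T$ and $(L,T)$ is far.

\emph{Far states.} Fix a far pair $(\ell,t)$ with $\ell\ge1$, and put $\iota=\iota_t^\ell<\theta$. We omit the superscript $\ell-1$ on states and the superscript $\ell$ on patterns. By~\eqref{eq:lip} and the definition of $\Pi^\ell$,
\begin{equation}\label{eq:small}
\norm{\Delta_t}+\sum_a\sum_sp^a_{ts}\norm{\Delta_s}\le\Gamma\iota.
\end{equation}
Individual $\Delta_s$ may still be large. Define
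\[
\rho^a_{ts}=\kappa^a(h_t,h_s')-\kappa^a(h_t,h_s)-\partial_2\kappa^a(h_t,h_s)\Delta_s.
\]
Expanding $\kappa^a(h_t',h_s')$ in its first argument gives
\[
\kappa^a(h_t',h_s')-\kappa^a(h_t,h_s)=\partial_1\kappa^a(h_t,h_s)\Delta_t+\partial_2\kappa^a(h_t,h_s)\Delta_s+\rho_{ts}^a+O\big(\Lambda^C\norm{\Delta_t}(\norm{\Delta_t}+\norm{\Delta_s})\big).
\]
We average over $s$ with weights $p^a_{ts}$. By~\eqref{eq:small}, the error terms contribute $O(\Gamma\iota^2)$. If $(\ell-1,s)$ is far, then $\norm{\rho_{ts}^a}\le\Lambda^C\norm{\Delta_s}^2\le\Gamma\theta\iota_s^{\ell-1}$, so these terms contribute $O(\Gamma\theta\iota)$.

By~\eqref{eq:small} again, the arguments of $G_t$ move by at most $\Gamma\iota$. Linearizing $G_t$ therefore costs $O(\Gamma\beta\iota^2)$. The first-order terms add up to $(J^\ell\Delta^{\ell-1})_t$, and we obtain
\[
r_t^\ell=\sum_a\ \sum_{s:\,(\ell-1,s)\ {\rm near}}p^a_{ts}\,(\partial_{u^a}G_t)\,\rho^a_{ts}+O(\Gamma\beta\theta\,\iota^\ell_t).
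\]

Insert this into~\eqref{eq:telescope}. By~\eqref{eq:flow}, the errors sum to $O(\Gamma\beta\theta\nu_i)$. As a function of $h_s'$, each remaining term is the increment of two units: one with gate $(W^{\ell,a})^\top h_t$, and one linear. The gate is admissible by Definition~\ref{def:size}(ii). At layer $\ell$, these units have total norm at most
\[
\Gamma\sum_t\mu^\ell_t\sum_{s:\,(\ell-1,s)\ {\rm near}}\Pi^\ell_{ts}=\Gamma\sum_{s:\,(\ell-1,s)\ {\rm near}}\mu^{\ell-1}_s.
\]
Summing over $\ell$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\cI=\{i\in[N]:i\ge\eps N\}$. In Steps 1--4 we fix $w$ and condition on it, so the examples are independent. We construct probes $Q_i$ of complexity at most $M$, reading only example $i$, such that
\begin{equation}\label{eq:goal}
\frac1N\sum_{i\in\cI}\E\norm{Q_i-N\psi_i}^2\le\eps^2.
\end{equation}

\paragraph{Step 1: smoothing.}
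Extend each $F^\ell_t$ to the whole space by Kirszbraun's theorem, project the result onto $\cK^\ell$, and convolve with $\normal(0,\delta^2I)$, where $\delta=N^{-3/4}$. The new map is $\Lambda$-Lipschitz, takes values in $\cK^\ell$, has a $(\Lambda/\delta)$-Lipschitz derivative, and differs from $F_t^\ell$ by at most $\Lambda^C\delta$. So the new transformer has size $\Lambda$ and is $\beta$-smooth with $\beta=\Lambda N^{3/4}$. On every prompt, its states and output are within $\Gamma\delta$ of the original ones.

Let $\tilde\psi_i$ denote its influences. Bessel's inequality and the first inequality in~\eqref{eq:es} give
\begin{equation}\label{eq:smooth}
\frac1N\sum_i\E\norm{N\psi_i-N\tilde\psi_i}^2\le\Gamma N\delta^2=\Gamma N^{-1/2}.
\end{equation}
In Steps 2 and 3, $f$ and $h$ refer to the smoothed transformer.

\paragraph{Step 2: a probe for each context.}
Fix $i\in\cI$, and let $\xi=((Z_j)_{j\ne i},x_{N+1})$. Apply Lemma~\ref{lem:key} with $\theta=2\Lambda L/(\eps N)$. As the reference prompt, take $\xi$ together with a fixed dummy example at position $i$.

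Lemma~\ref{lem:diffuse} shows that $\nu_i\le\theta/2$ and that all states outside example $i$ are far. The tokens of example $i$ satisfy $\iota_t^\ell(i)\ge(H+1)^{-L}\ge\theta$. So they are near, and~\eqref{eq:flow} gives $\omega\le\Gamma\nu_i$.

States outside example $i$ move by at most $\Gamma\theta$. Deleting the units that read them therefore changes the increment of the probe by at most $\Gamma\theta\nu_i$. Let $h_{[i]}$ denote the states of example $i$. We obtain a probe $P_\xi$ of norm at most $\Gamma\nu_i$ and a number $c(\xi)$ such that
\begin{equation}\label{eq:context}
f=c(\xi)+P_\xi(h_{[i]})+O(\Gamma\beta\theta\nu_i).
\end{equation}

\paragraph{Step 3: removing the dependence on the context.}
Let $\bar h=\E[h_{[i]}\mid Z_i]$. By convexity, its components lie in the sets $\cK^\ell$. Apply the second inequality in~\eqref{eq:es} given $Z_i$, followed by~\eqref{eq:lip}, Lemma~\ref{lem:diffuse} and~\eqref{eq:flow}. For each token $t$ of example $i$,
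\[
\E\big[\norm{h_t^\ell-\bar h_t^\ell}^2\mid Z_i\big]\le\Gamma\sum_{j\ne i}\iota_t^\ell(j)^2\le\Gamma/\sqrt i.
\]
Define $\bar P(\cdot)=\E_\xi[\phi(x_{N+1})P_\xi(\cdot)]$. This is the expectation of a random probe with expected norm at most $\Gamma\nu_i$. Since $\xi$ is independent of $Z_i$, we have $\E[\phi(x_{N+1})P_\xi(\bar h)\mid Z_i]=\bar P(\bar h)$. Probes are Lipschitz, so Cauchy--Schwarz gives
\[
\big\|\E[\phi(x_{N+1})P_\xi(h_{[i]})\mid Z_i]-\bar P(\bar h)\big\|_{L^2}+\norm{\bar P(\bar h)-\bar P(h_{[i]})}_{L^2}\le\Gamma\nu_i\,i^{-1/4}.
\]
Now multiply~\eqref{eq:context} by $\phi(x_{N+1})$, take the expectation given $Z_i$, and subtract the mean. The term $c(\xi)$ drops out. Since $N\nu_i\le\Lambda L/\eps$, we get
\[
\big\|N\tilde\psi_i-N\big(\bar P(h_{[i]})-\E\bar P(h_{[i]})\big)\big\|_{L^2}\le\Gamma N\nu_i\,(\beta\theta+i^{-1/4})\le\Gamma\eps^{-2}N^{-1/4}.
\]

\paragraph{Step 4: sparsification.}
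A constant is a unit, so $N(\bar P-\E\bar P(h_{[i]}))$ is the expectation of a random probe with expected norm at most $\Gamma/\eps$. Lemma~\ref{lem:maurey} approximates it within $\eps/2$ by a probe $Q_i$ with at most $\Gamma/\eps^4$ units. Evaluating $Q_i$ on the original states rather than the smoothed ones changes it by at most $\Gamma\delta/\eps$.

Together with~\eqref{eq:smooth}, the square root of the left side of~\eqref{eq:goal} is at most $\eps/2+\Gamma\eps^{-2}N^{-1/4}$. This is at most $\eps$ when the constant in $M$ is large enough.

\paragraph{Step 5: conclusion.}
Set $P_{i,w}=\eff\cdot Q_i$ for $i\in\cI$, and $P_{i,w}=0$ for the at most $\eps N$ other indices. Average over $w$, and combine Lemma~\ref{lem:score} with~\eqref{eq:goal} by Minkowski's inequality:
\[
\frac1N\sum_{i=1}^N\E\norm{P_{i,w}-S_i}^2\le\big(\sqrt{D(1-\eff+2\eps)}+\eps\big)^2+\eps D\le D(1-\eff+8\eps).
\]
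This proves (a).

For (b), let $\mathcal G=(w,\cD_{i-1},x_i)$. By causality, the units reading token $2i-1$ are functions of $\mathcal G$. The noise $z_i$ is independent of $\mathcal G$. Therefore
\[
\E[z_iP^y_{i,w}\mid\mathcal G]-\phi(x_i)=\E[z_i(P_{i,w}-S_i)\mid\mathcal G],
\]
and (b) follows from (a) by Cauchy--Schwarz.

For (c), note that near and far states in Step 2 belong to different examples. Under the hypothesis of (c), every gate in Lemma~\ref{lem:key} is then zero. The later steps introduce no new gates. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Let $\cI=\{i\in[N]:\nu_i\le1/(\eps N)\}$. By~\eqref{eq:flow}, this set omits at most $\eps N$ indices. Take $\theta=\eps^2\Lambda^{-C_1L}$ for a large absolute constant $C_1$. If the constant in $M$ is large enough, then $\nu_i\le\theta^2$ for all $i\in\cI$.

Fix $w$ and $i\in\cI$. Apply Lemma~\ref{lem:key} with $\beta=\Lambda$ and the reference prompt of Step 2. This gives a probe $P_\xi$ with norm at most $\Gamma\nu_i/\theta$ and error at most $\Gamma\theta\nu_i$. The states of the query token move by at most $\Gamma\iota^\ell_T(i)\le\Gamma\nu_i$. Deleting the units that read them costs at most $\Gamma\nu_i^2/\theta\le\Gamma\theta\nu_i$.

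The remaining states do not depend on $x_{N+1}$. Define $\bar P(\cdot)=N\,\E_{x_{N+1}}[\phi(x_{N+1})P_\xi(\cdot)]$. It is determined by $(Z_j)_{j\ne i}$, and it is the expectation of a random probe with expected norm at most $\Gamma/(\eps\theta)$. Taking conditional expectations and centering gives
\[
N\psi_i=\E[\bar P(h)\mid w,Z_i]-\E[\bar P(h)\mid w]+O(\Gamma\theta/\eps).
\]
The error is at most $\eps/2$ by the choice of $C_1$.

For each $(w,(Z_j)_{j\ne i})$, use Lemma~\ref{lem:maurey} to approximate $\bar P-\E[\bar P(h)\mid w]$ within $\eps/2$, in $L^2$ over $Z_i$, by a probe $Q_i$ of complexity at most $M$. Jensen's inequality gives $\norm{\E[Q_i\mid w,Z_i]-N\psi_i}_{L^2}\le\eps$. The first paragraph of Step 5 now applies with $\E[Q_i\mid w,Z_i]$ in place of $Q_i$. \qed

\section{Proofs for Section~\ref{sec:linear}}\label{app:linear}

\paragraph{Conventions for the constructions}
Here and in the proof of Proposition~\ref{prop:mixture}, the representations are fixed and $N\to\infty$. Raw inputs and labels stored in a state are clipped coordinatewise to $[-\log N,\log N]$. A head whose pattern is not specified attends to the current token. Unspecified coordinates are zero, and so are the last-layer states of context tokens.

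Each average below is over $n\ge N/\log N$ examples. By Gaussian tail bounds and Hoeffding's inequality, outside an event of probability $N^{-\omega(1)}$ no clipping occurs and every empirical second moment matrix $\hat\Sigma$ is within $N^{-1/4}$ of its mean. We define maps such as $(\hat\Sigma,b)\mapsto\hat\Sigma^{-1}b$ on the corresponding bounded domain, and extend them to bounded Lipschitz maps. The exceptional event contributes $o(1/N)$ to the risk.

Given the inputs and $w$, least squares on the true representation has risk $\tr(\Sigma\hat\Sigma^{-1})/n$. For such $\hat\Sigma$ this is $(1+o(1))D/n$.

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let $\chi(x)$ be the sign of the first coordinate of $x$. Put $\zeta=\chi\Phi^\star$, and $k_c=\log(1+\zeta_c/2)$ for $c\in[D]$. Embed an input as $(1,\chi,\zeta,k)$ and a label as its clipped value. In layer 1, input tokens keep their state. Each label token attends to its own input token and forms $(1,\chi,\zeta,k,\chi y)$.

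In layer 2 the query uses $D+1$ heads, each with a uniform pattern over the label tokens. Head $0$ has content logit zero. Head $c$ has content logit $k_c$, read from the attended token, which is at most $\log2$ in absolute value. Thus
\[
o^0=\avg(h),\qquad o^c=\frac{\avg\big((1+\zeta_c/2)\,h\big)}{1+\avg(\zeta_c)/2}.
\]
Since $\avg(\zeta_c)$ is a coordinate of $o^0$, a polynomial map of the head outputs gives $\avg(\zeta_ch)$. Because $\chi^2=1$, this includes $\avg(y\Phi^\star_c)$ and $\avg(\Phi^\star_c\Phi^\star)$. The last token-wise map returns the least squares prediction at $\Phi^\star(x_{N+1})=(\chi\zeta)(x_{N+1})$. The risk is $(1+o(1))D/N$.

Every state coordinate of example $i$ is a function of $x_i$ alone, the clipped label, or $\chi(x_i)$ times the clipped label. Fix $w$.
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
\item Functions of $x_i$ are uncorrelated with $S_i$, because $z_i$ is independent of $x_i$ and centered.
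\item The map $(\Phi^\star(x_i),z_i)\mapsto(-\Phi^\star(x_i),-z_i)$ preserves the joint law, fixes $S_i$, and negates the label.
\item The map $x_i\mapsto-x_i$ preserves the law, fixes $S_i$ and the label, and negates $\chi(x_i)$.
\end{itemize}
So all three kinds of coordinate are uncorrelated with $S_i$.

Now consider the centered target $\Phi^\star(x_i)$, with $w$ random. The coordinates $\chi$, $\zeta$ and $\chi y$ are odd in $x_i$, while the target is even. The label is odd in $(w,z_i)$. The even part of $k_c$ is $\frac12\log(1-(\Phi^\star_c)^2/4)$, which is uncorrelated with $\Phi^\star$ because the law of $\Phi^\star$ is symmetric. This proves (a).

For (b), use only the first $\lceil\gamma N\rceil$ examples, and set the states of the other context tokens to zero.
\end{proof}

\section{Proofs for Section~\ref{sec:mixture}}\label{app:mixture}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
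We compare every task with the \emph{null} task $w=0$. Fix a component $j$ and a task $w$, and put $\eta=(\E_x\ip{w}{\Phi_j^\star(x)}^2)^{1/2}$. Couple a prompt from $(j,w)$ with a null prompt that has the same inputs and labels $z_l^0\sim\normal(0,1)$. Use a maximal coupling for each label. The total variation distance between $\normal(a,1)$ and $\normal(0,1)$ is at most $|a|$, so $\Pr(y_l\ne z^0_l)\le\eta$.

By~\eqref{eq:lip} and~\eqref{eq:flow}, each state differs between the two runs by at most $\Gamma\eta$ in expectation. States are bounded, so the $L^2$ distance is at most $\Gamma\sqrt\eta$.

When $y_i=z^0_i$, we have $z_i^0-z_i=\ip{w}{\Phi^\star_j(x_i)}$. On the complementary event we use Cauchy--Schwarz and Gaussian fourth moments. This gives $\E(z_i-z_i^0)^2\le\eta^2+C\sqrt\eta$. Recall that $\norm{\phi_k}\le\Lambda$. For every probe $P$ of complexity at most $M$, we conclude that
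\begin{equation}\label{eq:transfer}
\Big|\,\norm{P-z_i\phi_k(x_i)}_{L^2(j,w)}-\norm{P-z_i\phi_k(x_i)}_{L^2({\rm null})}\Big|\le\Gamma M(\eta+\eta^{1/4}).
\end{equation}
Since $\E_w\eta^2\le\tau^2$, the $L^2$ norm over $w$ of the right side is at most $\Gamma M\tau^{1/4}$. This is at most $\eps/14$ when $C'$ is large enough.

Let $P_{i,k}$ minimize the null error among probes of complexity at most $M$ that read only example $i$. For every $w$, its null error is at most that of the probe $P_{i,w}$ given by Theorem~\ref{thm:main} for component $k$. Apply~\eqref{eq:transfer} first to $P_{i,w}$ on component $k$, and then to $P_{i,k}$ on component $j$. The root mean square error on component $j$ is at most $\sqrt{D(1-\eff_k+8\eps)}+\eps/7$. Its square is at most $D(1-\eff_k+9\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mixture}]
Optimality of the rate follows from~\eqref{eq:cr}, applied to each component. We use the conventions of Appendix~\ref{app:linear}, with all content logits zero. Let $\bar\Sigma=\E[\bar\Phi\bar\Phi^\top]$. Let $\bar w\in\R^{KD}$ equal $w$ in block $j$ and zero elsewhere. Write $\clip$ for clipping to $[0,1]$. In layer 1, each label token copies its input.

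(a) In layer 1, each label token also computes $y\bar\Phi$ and $\bar\Phi\bar\Phi^\top$. In layer 2, the query obtains their averages $b$ and $\hat\Sigma$. Let $\tilde w=\hat\Sigma^{-1}b$, with blocks $\tilde w_k$. Let $\hat w^{(k)}\in\R^{KD}$ be the least squares solution supported on block $k$. The output is $\ip{\hat w}{\bar\Phi(x_{N+1})}$, where
\[
\hat w=\tilde w+\sum_k\lambda_k(\hat w^{(k)}-\tilde w),\qquad \lambda_k=\clip\big(10\norm{\tilde w_k}/\norm{\tilde w}-8\big),
\]
and $\hat w=0$ if $b=0$. At most one $\lambda_k$ is nonzero.

The map $(b,\hat\Sigma)\mapsto\hat w$ is positively homogeneous of degree one in $b$, and it is bounded and Lipschitz on $\norm b=1$. So it is $O(1)$-Lipschitz in $b$ and $O(\log N)$-Lipschitz in $\hat\Sigma$. The size is therefore $\polylog N$.

At $b=\hat\Sigma\bar w$ the map returns $\bar w$. Hence $\norm{\hat w-\bar w}=O(\norm{b-\hat\Sigma\bar w})$. The vector $b-\hat\Sigma\bar w=\avg(z\bar\Phi)$ is independent of $w$ and has mean square $O(1/N)$.

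With probability $1-N^{-\omega(1)}$, we have $\norm{\tilde w-\bar w}\le N^{-1/3}$. If also $\norm w\ge20N^{-1/3}$, then $\lambda_j=1$, and $\hat w$ is least squares on the true representation. The remaining tasks have probability $O(N^{-1/3}/\tau)=o(1)$, so they contribute $o(1/N)$ to the risk.

(b) Let $n_0=\lceil N/\log N\rceil$ and $\delta=\tau/\log^2N$. In layer 1, only the first $n_0$ label tokens compute $y\bar\Phi$. In layer 2, every later token averages these vectors. Its token-wise map forms
\[
\tilde w=\bar\Sigma^{-1}\avg_{i\le n_0}\big(y_i\bar\Phi(x_i)\big),\qquad \lambda_k=\clip(\norm{\tilde w_k}/\delta-1),\qquad\lambda'_k=\clip(\norm{\tilde w_k}/\delta-2).
\]
Each later label token stores $\lambda_k\cdot(y\Phi^\star_k,\Phi^\star_k\Phi^{\star\top}_k)$ for every $k$. The query stores $x_{N+1}$ and $\tilde w$.

In layer 3, the query averages over the later label tokens. If $\lambda_k'>0$ then $\lambda_k=1$, so the least squares solution $\hat w^{(k)}$ on these examples is available. The prediction uses
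\[
\hat w=\tilde w+\sum_k\lambda'_k(\hat w^{(k)}-\tilde w).
\]
All maps are $\delta^{-1}\polylog N$-Lipschitz, and all positional weights across examples are $O(\log N/N)$. So the model is diffuse and has the stated size.

With probability $1-N^{-\omega(1)}$, we have $\norm{\tilde w-\bar w}\le N^{-1/3}\le\delta$. Then $\lambda_k=\lambda_k'=0$ for all $k\ne j$, which proves the claim about the states. If also $\norm w\ge4\delta$, then $\hat w=\hat w^{(j)}$, which uses $(1-o(1))N$ examples.

The event $\norm w<4\delta$ has probability $O(\log^{-2}N)$. On it, $\hat w$ is a convex combination of $\hat w^{(j)}$ and $\tilde w$, and both have mean squared error $O(\log N/N)$ given $w$. So this event contributes $o(1/N)$ to the risk.
\end{proof}

\end{document}
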